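# Exact Analysis of Compressed Sensing on the Least Squares Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least Squares Compressed Sensing (LS-CS) reconstructs a sparse signal whose support is partly known. It fits the observation on the known part and runs $\ell_1$ minimization on the least squares (LS) error. The vector it then looks for depends on the measurement matrix, and we ask what this dependence does. We answer this for Gaussian matrices and noise-free observations. (a) For every fixed signal with a missing support element, CS on the LS error is strictly *less* likely to be exact than CS that ignores the known support. We find its phase transition. When few elements are missing and all signals must be recovered at once, the comparison is reversed. (b) We find the limit of its error on both sides of the transition. It follows that, when few elements are missing, LS-CS detects the significant ones from $1+\epsilon$ measurements per known support element.

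## 1. Introduction

Vaswani [1] introduced LS-CS as a causal method for sparse signal sequences whose support changes slowly. Its central step, CS on the LS error (CS-LSE), subtracts from the observation its LS fit on the previous support and applies $\ell_1$ minimization to the remainder. In [1, 2], this step is compared with CS on the raw observation (simple CS) through upper bounds and simulations. The review [3, Sec. IV-B] adds that CS-LSE cannot be exact with fewer measurements than simple CS, because the vector it must find is no sparser. That observation led to modified-CS [4].

The Gaussian phase transition of simple CS is known [5, 6, 7], and similar analyses cover methods with prior information [8, 9]. In these works the signal and the prior information are independent of the matrix, so they do not apply to CS-LSE.

Our contributions are as follows.

(a) In Sec. 3, we show that the number of nonzeros does not decide the comparison. For a fixed signal, CS-LSE is strictly worse than simple CS at every problem size (Theorem 1). Its threshold is explicit and strictly higher, even when only one element is missing (Theorem 2). To recover all signals whose support exceeds a given set by few elements, it needs strictly fewer measurements than simple CS (Theorem 3).

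(b) In Sec. 4, we obtain the exact limit of the CS-LSE error (Theorem 4), in place of the restricted isometry bounds of [1, 2]. With $k$ known elements, detection then needs only $(1+\epsilon)k$ measurements (Corollary 1). The detection guarantee of [2, Lemma 2] needs at least order $k^2$ Gaussian measurements.

Numerical values are given in Sec. 5.

*Problem Definition.* We study one time instant and drop the time index. The observation is $y=Ax$, where $A$ is $n\times m$ with i.i.d. $\mathcal N(0,1)$ entries. A non-random set $T$ plays the role of the previous support. Put
$$\Delta=\mathrm{supp}(x)\setminus T,\quad N=T\cup\Delta,\quad k=|T|,\quad u=|\Delta|,\quad S=k+u.$$
Throughout, $k,u\ge1$ and $S<n<m$.

A set subscript selects entries or columns, and sub-vectors are padded with zeros when needed. The symbols $'$ and $\dagger$ denote transpose and pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|z\|_{(j)}$ for the Euclidean norm of the $j$ largest magnitudes in $z$.

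## 2. Least Squares CS and Gaussian Tools

### 2.1 The algorithm

**Algorithm 1 (one step of LS-CS).**

1. *Initial LS.* Compute $\hat x_{tmp}=A_T^\dagger y$ and $r=y-A\hat x_{tmp}$.
2. *CS-LSE.* Let $\hat\beta$ be any minimizer of $\|z\|_1$ subject to $Az=r$. Set $\hat x_{CSLSE}=\hat x_{tmp}+\hat\beta$.
3. *Additions and final LS.* Let $\hat\Delta$ index the $S_a$ largest magnitudes of $\hat\beta$ outside $T$. Output $\hat x=A_{T\cup\hat\Delta}^\dagger y$.

Step 2 is the Dantzig selector step of [1] at noise level zero. In step 3, $S_a$ is a known upper bound on $u$.

Let $\beta=x-\hat x_{tmp}$, so that $r=A\beta$. CS-LSE is *exact* if $\beta$ is the unique minimizer in step 2. Simple CS is *exact* if $x$ uniquely minimizes $\|z\|_1$ subject to $Az=y$.

Put $e=x_\Delta/\|x_\Delta\|$. In all proofs we scale $x$ so that $\|x_\Delta\|=1$. Then
$$\beta=e-c,\qquad c:=A_T^\dagger Ae .$$
In particular $\beta$ does not depend on $x_T$. We write $G=A_T'A_T$.

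### 2.2 The asymptotic setting

**Assumption 1.** As $m\to\infty$,
$$n/m\to\delta,\quad k/m\to\kappa,\quad S/m\to\rho,\quad \|e\|_1/\sqrt m\to\varphi,\qquad 0<\kappa\le\rho<\delta<1 .$$

By Cauchy–Schwarz, $\varphi^2\le\rho-\kappa$. Define
$$d=\delta-\kappa,\qquad \ell=\kappa\sqrt{2/(\pi d)},\qquad \rho^*=\rho+2\ell(\ell+\varphi).\tag{1}$$
With $Z\sim\mathcal N(0,1)$ and $\psi(t)=\mathbb E(|Z|-t)_+^2$, define
$$\Psi(\rho,a)=\min_{t\ge0}\{\rho+at^2+(1-\rho)\psi(t)\},\qquad a>0.$$
Since $\psi(0)=1$ and $\psi$ has negative slope at $0$, the minimizer is positive. Hence $\Psi$ lies in $(\rho,1)$ and is strictly increasing in $a$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c_0m)$ for some $c_0>0$ and all large $m$. We write $Y_m\Rightarrow a$ if, for each $\epsilon>0$, $|Y_m-a|\le\epsilon$ w.o.p.

Fix a sequence $1\le S_a=o(m)$. The *slow change regime* concerns the class
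$$\mathcal X=\{x:1\le|\mathrm{supp}(x)\setminus T|\le S_a\}.$$
In this regime $\rho=\kappa$, $\varphi=0$ and $\rho^*=\kappa+4\kappa^2/(\pi d)$.

For statements uniform over $\mathcal X$ we use the following *$\epsilon$-net*. For each admissible $\Delta$, take a maximal $\epsilon$-separated set of unit vectors with support exactly $\Delta$. The union has $\exp(o(m))$ points. An event that holds w.o.p. for every admissible sequence $e$ therefore holds w.o.p. at all net points together: apply it to the sequence of worst net points and take a union bound.

### 2.3 Known facts

**Fact 1** [10, Sec. 3.2]. A $j\times j$ Wishart matrix $W\sim\mathcal W_j(\nu,\Sigma)$, $\nu\ge j$, has density proportional to $(\det W)^{(\nu-j-1)/2}\exp(-\mathrm{tr}(\Sigma^{-1}W)/2)$. For fixed $v$, the variable $v'W^{-1}v$ has the law of $v'\Sigma^{-1}v/\chi^2_{\nu-j+1}$. Also, $\det W/\det\Sigma$ has the law of a product of independent $\chi^2_i$, $\nu-j<i\le\nu$.

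**Fact 2** (Gordon's comparison [11] and its convex converse). Let $\Gamma\in\mathbb R^{i\times j}$, $g\in\mathbb R^i$ and $\xi\in\mathbb R^j$ be independent and standard Gaussian. For compact $K\subset\mathbb R^j$, put $M=\min_{z\in K}(\|g\|\|z\|-\xi'z)$. For $t\ge0$,
$$\Pr\big(\min_{z\in K}\|\Gamma z\|\le t\big)\le2\Pr(M\le t).$$
If $K$ is convex, then also $\Pr(K\cap\ker\Gamma=\emptyset)\le2\Pr(M>0)$.

These are [12, eqs. (16), (21)], with the unit ball as the second set and the level decreasing to $t$ or to $0$.

**Fact 3** [13, 14]. For $i\ge j$, the singular values of a standard Gaussian $i\times j$ matrix lie within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2\exp(-t^2/2)$. If $j/i\to a\in(0,1)$, the smallest one, divided by $\sqrt i$, tends to $1-\sqrt a$ in probability.

By Fact 3 and a union bound, there is a constant $C$ such that w.o.p.
$$\|A\|\le3\sqrt m,\qquad \|A^\dagger\|\le C/\sqrt m,\qquad \max_{|J|\le S_a}\|A_{T\cup J}^\dagger\|\le C/\sqrt m.\tag{2}$$

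## 3. Analyzing the Exactness of CS-LSE

Lemma 1 reduces exactness to one quadratic form in the sign pattern. Lemma 2 gives the law of this form when the signs depend on $c$. Lemma 3 lets us compare two such laws. The three theorems then follow.

**Definition 1.** A pattern $s\in\{\pm1\}^N$ is **good** if $s'z_N+\|z_{N^c}\|_1>0$ for every nonzero $z\in\ker A$. We put $R(s)=s'(A_N'A_N)^{-1}s$.

Suppose $v$ is supported in $N$ and $s_iv_i\ge0$ on $N$. If $s$ is good, the subgradient inequality shows that $v$ is the unique $\ell_1$ minimizer in $v+\ker A$. The converse holds when $v$ has no zero in $N$, because then $\|v+tz\|_1-\|v\|_1=t(s'z_N+\|z_{N^c}\|_1)$ for small $t>0$.

The asymptotic part of the next lemma is the computation of [6, 7], with $R$ left free.

**Lemma 1.** There is a random variable $D>0$, whose law depends only on $(m,n,S)$, such that for every pattern $s$ that is a function of $A_N$,
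$$\Pr(s\text{ is good}\mid A_N)=p(R(s)),\qquad p(R):=\Pr(RD^2<1).$$
Under Assumption 1, fix $R>0$. If $\delta>\Psi(\rho,(\delta-\rho)R)$, then $1-p(R)$ is exponentially small in $m$. If $\delta<\Psi(\rho,(\delta-\rho)R)$, then $p(R)$ is exponentially small. The lemma also holds for $N=T$.

*Proof:* Condition on $A_N$. Let $H$ be $A_{N^c}$ projected onto $\mathrm{range}(A_N)^\perp$ and written in an orthonormal basis. Let $a=A_{N^c}'(A_N^\dagger)'s/\sqrt{R(s)}$. The vector $(A_N^\dagger)'s$ lies in $\mathrm{range}(A_N)$ and has squared norm $R(s)$. So $a$ and the $(n-S)\times(m-S)$ matrix $H$ are independent and standard Gaussian.

The kernel of $A$ consists of the vectors with $z_{N^c}=w\in\ker H$ and $z_N=-A_N^\dagger A_{N^c}w$. For these, $s'z_N=-\sqrt{R(s)}\,a'w$. The first claim follows with
$$D=\max\{a'w:Hw=0,\ \|w\|_1=1\}.$$

Next, $RD^2\ge1$ if and only if $\ker H$ meets $K=\{w:a'w=1,\ \|w\|_1\le\sqrt R\}$. This compact convex set is a base of the cone $\mathcal C=\{w:\|w\|_1\le\sqrt R\,a'w\}$. Apply Fact 2 conditionally on $a$. We have $M\le0$ exactly when $\|g\|$ is at most
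$$\max\{\xi'w:w\in\mathcal C,\ \|w\|\le1\}=\mathrm{dist}(\xi,\mathcal C^\circ).$$
The polar cone $\mathcal C^\circ$ is generated by $[-1,1]^{m-S}-\sqrt R\,a$. Thus
$$\mathrm{dist}^2(\xi,\mathcal C^\circ)=\inf_{t\ge0}\sum_i(|\xi_i+t\sqrt R\,a_i|-t)_+^2 .$$

The sum is convex in $t$. By Bernstein's inequality, the sum divided by $m$ converges at each $t$, in the sense $\Rightarrow$, to the coercive function $(1-\rho)(1+Rt^2)\psi(\bar t)$, where $\bar t=t/\sqrt{1+Rt^2}$. By convexity the infima converge too:
$$\frac{\mathrm{dist}^2(\xi,\mathcal C^\circ)}{m}\Rightarrow\min_{0\le\bar t<R^{-1/2}}\frac{(1-\rho)\psi(\bar t)}{1-R\bar t^2}.$$
Also $\|g\|^2/m\Rightarrow\delta-\rho$. The minimum is below or above $\delta-\rho$ according as $\Psi(\rho,(\delta-\rho)R)$ is below or above $\delta$. ∎

**Lemma 2.**

(i) The vector $c$ has the law of $\zeta/\chi_{n-k+1}$, where $\zeta\sim\mathcal N(0,I_k)$ is independent of the denominator. Given $c$, we have $G\sim\mathcal W_k(n+1,(I+cc')^{-1})$.

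(ii) Let $s_\Delta=\mathrm{sign}(x_\Delta)$, let $s_T$ be any pattern that is a function of $c$, and put $l=-s_T'c$. Given $c$, $R(s)$ has the law of
$$R_T+\frac{(\|e\|_1+l)^2+\|\bar s+\sqrt{R_T}\,\xi\|^2}{\chi^2_{n-S+1}},\qquad R_T=\frac{k+l^2}{\chi^2_{n-k+2}}.\tag{3}$$
Here $\bar s\in\mathbb R^{u-1}$ is a fixed vector with $\|\bar s\|^2=u-\|e\|_1^2$. The vector $\xi\sim\mathcal N(0,I_{u-1})$ and the two chi-square variables are independent.

*Proof:* (i) This is normal–Wishart conjugacy. We have $G\sim\mathcal W_k(n,I)$ and, given $A_T$, $c\sim\mathcal N(0,G^{-1})$. The joint density is proportional to
$$(\det G)^{(n-k)/2}\exp\big(-\mathrm{tr}((I+cc')G)/2\big).$$
This gives the conditional law of $G$. Integrating out $G$ leaves $(1+\|c\|^2)^{-(n+1)/2}$, which is proportional to the density of $\zeta/\chi_{n-k+1}$.

(ii) Put $Y=A_T^\dagger A_\Delta$ and $W=A_\Delta'(I-A_TA_T^\dagger)A_\Delta$. Block inversion gives
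$$R(s)=R_T+v'W^{-1}v,\qquad R_T=s_T'G^{-1}s_T,\qquad v=s_\Delta-Y's_T .$$
Part (i) and Fact 1 give the conditional law of $R_T$.

Given $A_T$, the columns of $Y$ are i.i.d. $\mathcal N(0,G^{-1})$, and $Ye_\Delta=c$. So the component of $v$ along $e_\Delta$ is $\|e\|_1+l$. Given $(A_T,c)$, its orthogonal component is $\mathcal N(\bar s,R_TI_{u-1})$, where $\bar s$ is the orthogonal component of $s_\Delta$. Finally, $W\sim\mathcal W_u(n-k,I)$ is independent of $(A_T,Y)$, and Fact 1 applies again. ∎

The last norm in (3) is not stochastically monotone in $R_T$. The next lemma shows that the whole expression is.

**Lemma 3.** Fix $j\ge2$ and $R_0>0$. For $t,a\ge0$, let
$$\Pi(t,a)=\Pr\Big(t+\frac{a^2+\|\bar s+\sqrt t\,\xi\|^2}{\chi_j^2}<R_0\Big).$$
For $a>0$, $\Pi$ is nonincreasing in $t$. For $t<R_0$, it is strictly decreasing in $a$. For $t\ge R_0$, it is zero.

*Proof:* Only the first claim needs an argument. Let $q$ be the $\chi^2_j$ density and $\dot q$ its derivative. Since $j\ge2$, we have $\dot q\ge-q/2$. For $t<R_0$ and $w\in\mathbb R^{u-1}$, put
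$$v=\frac{a^2+\|w\|^2}{R_0-t},\qquad f(t,w)=\Pr(\chi_j^2>v).$$
Then $\partial_tf=-q(v)v/(R_0-t)$, and
$$\tfrac12\nabla_w^2f=-\frac{(u-1)q(v)}{R_0-t}-\frac{2\dot q(v)\|w\|^2}{(R_0-t)^2}\le\frac{q(v)\|w\|^2}{(R_0-t)^2}\le-\partial_tf .$$
Let $w_t$ be a Brownian motion started at $\bar s$. By Itô's formula, $f(t,w_t)$ is a bounded local supermartingale on $[0,R_0)$, hence a supermartingale. Its mean is $\Pi(t,a)$. ∎

These lemmas give a comparison that needs no asymptotics.

**Theorem 1.** Let $k,u\ge1$ and $k+u<n<m$. For every such $T$ and $x$,
$$\Pr(\text{CS-LSE is exact})<\Pr(\text{simple CS is exact}).$$

*Proof:* Almost surely $c$ has no zero entry. So CS-LSE is exact if and only if $s^{LS}=(-\mathrm{sign}(c),\mathrm{sign}(x_\Delta))$ is good. Fix a non-random pattern $s^0$ with $s_i^0x_i\ge0$ on $N$. Simple CS is exact whenever $s^0$ is good.

In Lemma 2, $s^{LS}$ has $l=\|c\|_1$, while $s^0$ has a value $l_0$ with $|l_0|\le l$. Represent both laws by (3), with the same $c$ and the same $\chi^2_{n-k+2}$. The resulting values of $R_T$ satisfy $t\ge t_0$. By Lemma 3 with $j=n-S+1$,
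$$\Pi(t,\|e\|_1+l)\le\Pi(t_0,\|e\|_1+l)\le\Pi\big(t_0,\big|\|e\|_1+l_0\big|\big).$$
The second inequality is strict when $l_0<l$ and $t_0<R_0$. This event has positive probability. Hence
$$\Pr(R(s^{LS})<R_0)<\Pr(R(s^0)<R_0)\qquad\text{for every }R_0>0.$$
Average over $R_0=D^{-2}$ and use Lemma 1. ∎

The proof shows more: given $c$, the LS step selects the least favourable of the $2^k$ sign patterns on $T$.

To measure the loss, let $\delta_{CS}=\Psi(\rho,\rho)$. This is the usual threshold of simple CS for a fixed signal with support $N$ [5, 6, 7]. Let $\delta_{LS}$ solve
$$\delta=\Psi(\rho,\rho^*),\tag{4}$$
with $\rho^*$ as in (1). The right side is continuous, decreases in $\delta$, and stays in $(\delta_{CS},1)$. So the solution is unique, and $\delta_{CS}<\delta_{LS}<1$.

**Theorem 2.** Let Assumption 1 hold. If $\delta>\delta_{LS}$, then CS-LSE is exact w.o.p. If $\delta<\delta_{LS}$, then w.o.p. it is not exact.

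*Proof:* By Lemma 2(i), $\|c\|_1/\sqrt m\Rightarrow\ell$. So in (3), $R_T\Rightarrow R_\infty:=(\kappa+\ell^2)/d$, and
$$R(s^{LS})\Rightarrow R_\infty+\frac{(\varphi+\ell)^2+(\rho-\kappa)-\varphi^2+(\rho-\kappa)R_\infty}{\delta-\rho}=\frac{\rho^*}{\delta-\rho}.\tag{5}$$
The function $p$ is monotone and $\Psi$ is continuous. Apply Lemma 1 at a value of $R$ slightly above or slightly below this limit. ∎

The LS step thus replaces the sparsity $S$, in one term of the usual formula, by
$$S+2\|\beta_T\|_1\|\beta\|_1/\|x_\Delta\|^2 .$$
Unlike $\delta_{CS}$, the new threshold depends on the magnitudes of the missing coefficients, through $\varphi$.

CS-LSE does have one advantage: its sign pattern does not depend on $x_T$, whereas simple CS must handle every pattern on $T$. Let $\delta_{all}$ solve
$$\delta=\Psi(\kappa,\rho^{**}),\qquad \rho^{**}=\kappa+\frac{4\kappa\sqrt\kappa}{\pi(\sqrt\delta-\sqrt\kappa)}.$$
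The solution is unique for the same reason as in (4). In the slow change regime $\rho^{**}>\rho^*$, so $\delta_{all}>\delta_{LS}$.

**Theorem 3.** Consider the slow change regime, where $\delta_{CS}<\delta_{LS}<\delta_{all}$.

1. If $\delta>\delta_{LS}$, then w.o.p. CS-LSE is exact for all $x\in\mathcal X$ simultaneously.
2. If $\delta<\delta_{all}$, then with probability tending to one, simple CS is not exact for some $x\in\mathcal X$.

*Proof of part 1:* Choose $R_1>\rho^*/d$ with $\delta>\Psi(\kappa,dR_1)$. By Lemma 1, there is $c_1>0$ such that $1-p(R_1)\le\exp(-2c_1m)$ for all $u\le S_a$ and large $m$.

For a given $e$, let $\mathcal S(e)$ be the set of patterns that differ from $s^{LS}$ in at most $\eta m$ places. Choose $\eta>0$ so small that
$$|\mathcal S(e)|\le\exp(c_1m)\qquad\text{and}\qquad\sqrt{\rho^*/d}+2C\sqrt\eta<\sqrt{R_1}.$$
Since $\sqrt{R(s)}=\|(A_N^\dagger)'s\|$, (2) and (5) show that w.o.p. $R(s)\le R_1$ throughout $\mathcal S(e)$. This set is a function of $A_N$. So Lemma 1 and a union bound show that w.o.p. all its members are good. Also, by Lemma 2(i), for fixed $\epsilon>0$, w.o.p. at most $\sqrt\epsilon\,m$ entries of $c$ have magnitude at most $\sqrt{\epsilon/m}$.

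Both properties hold w.o.p. at every point of the $\epsilon$-net. Take any admissible $e$, and a net point $e_0$ with the same support and $\|e-e_0\|\le\epsilon$. By (2), $\|c(e)-c(e_0)\|\le3C\epsilon$. So at most $9C^2\epsilon m$ entries of this difference exceed $\sqrt{\epsilon/m}$ in magnitude. The signs of $\beta(e)$ and $\beta(e_0)$ therefore differ in at most
$$(\sqrt\epsilon+9C^2\epsilon)m+S_a$$
places. For small $\epsilon$ and large $m$, this is below $\eta m$. Hence some good $s\in\mathcal S(e_0)$ satisfies $s_i\beta_i(e)\ge0$ on $N$.

*Proof of part 2:* We use Lemma 1 with $N=T$. Let $v$ be a unit eigenvector for the smallest eigenvalue $\lambda_1$ of $G$, and let $s=\mathrm{sign}(v)$. The eigenbasis can be taken uniformly distributed and independent of the eigenvalues. So $(s'v)^2/k\to2/\pi$ in probability. Given $v$ and the eigenvalues, the coordinates of $s$ along the other eigenvectors are uniform on a sphere of squared radius $k-(s'v)^2$.

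By Facts 3 and 1, $\lambda_1/m\to(\sqrt\delta-\sqrt\kappa)^2$ and $\mathrm{tr}\,G^{-1}\to\kappa/d$. Since $\|G^{-1}\|=O(1/m)$, the conditional variance of $R(s)$ tends to zero. Thus, in probability,
$$d\,R(s)\to\frac{2\kappa d}{\pi(\sqrt\delta-\sqrt\kappa)^2}+\Big(1-\frac2\pi\Big)\kappa=\rho^{**}.$$
By Lemma 1, with probability tending to one, some nonzero $z\in\ker A$ has $s'z_T+\|z_{T^c}\|_1\le0$. Every $x$ with $\mathrm{sign}(x_T)=s$ then has $\|x+tz\|_1\le\|x\|_1$ for small $t>0$. ∎

Part 2 bounds the *sectional* threshold of simple CS. Bounds of this kind are due to Stojnic [15]. The point here is that the CS-LSE threshold lies strictly below it.

## 4. Convergence of the CS-LSE Error

Lemma 4 shows that the dependence between $A$ and $\beta$ can be confined to one row. Lemma 5 solves a limiting convex problem, and Lemma 6 transfers its solution to finite $m$. The use of Fact 2 to locate a minimizer follows [12]. Writing the limit as a problem in $L^2$ is an idea also used in [16].

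**Assumption 2.** The empirical law of $\{\sqrt{n-k}\,e_i:i\notin T\}$ converges weakly to the law of a variable $E$ with $\Pr(E\ne0)=(\rho-\kappa)/(1-\kappa)$.

This only requires a limiting amplitude profile in which no positive fraction of the missing coefficients is negligible. In the slow change regime it holds automatically, with $E=0$.

**Lemma 4.** Let $b=A'r/\|r\|^2$. There is an $(n-1)\times m$ matrix $\tilde A$ such that, for all $z$,
$$\|Az-r\|^2=\|r\|^2(b'z-1)^2+\|\tilde Az\|^2.\tag{6}$$
Moreover $b=e+h/\|r\|$, where $h$ is standard Gaussian in $\mathcal U=\{w:w_T=0,\ e'w=0\}$. The variables $c$, $h$ and $\|r\|^2\sim\chi^2_{n-k}$ are independent.

Let $P_\beta$ project onto $\beta^\perp$, and let $\Gamma$ be an independent standard Gaussian $(n-1)\times m$ matrix. For every measurable set $\mathcal B$,
$$\Pr\big((c,\|r\|,h,\tilde A)\in\mathcal B\big)\le\frac n{n-k}\Pr\big((c,\|r\|,h,\Gamma P_\beta)\in\mathcal B\big)^{1/2}.$$

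*Proof:* Let the columns of $O$ be a uniformly random orthonormal basis of $r^\perp$, and set $\tilde A=O'A$. This gives (6). Since $r$ is the projection of $Ae$ onto $\mathrm{range}(A_T)^\perp$, we have $b_T=0$ and $e'b=1$. For the same reason, $\|r\|^2\sim\chi^2_{n-k}$ is independent of $(G,c)$.

The restriction of $A$ to $\mathcal U$ is independent of $(A_T,Ae,O)$. So $h$ and $\tilde A|_{\mathcal U}$ are standard Gaussian, and are independent of each other and of these variables.

Condition on $(c,\|r\|,h)$, and split $\mathbb R^m=\mathbb R^T\oplus\mathbb R\beta\oplus\mathcal U$. Both $\tilde A$ and $\Gamma P_\beta$ annihilate $\beta$. Both are standard Gaussian on $\mathcal U$, independently of their $T$ columns. In both, the law of the $T$ columns is invariant under left orthogonal transformations.

It remains to compare the Gram matrices of the $T$ columns. Put $\Sigma=(I+cc')^{-1}$, which is the $T\times T$ block of $P_\beta$. For $\tilde A$, the Gram matrix is $G\sim\mathcal W_k(n+1,\Sigma)$, by Lemma 2. For $\Gamma P_\beta$, it is $\mathcal W_k(n-1,\Sigma)$. By Fact 1, the likelihood ratio is the determinant divided by its mean under the second law. Its second moment under that law is
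$$\prod_{i=n-k}^{n-1}\Big(1+\frac2i\Big)=\frac{n(n+1)}{(n-k)(n-k+1)}\le\Big(\frac n{n-k}\Big)^2.$$
Cauchy–Schwarz completes the proof. ∎

We now define the limiting problem. Let $\Omega=\Omega_1\sqcup\Omega_0$ be a measure space with coordinates $(E,U,Z)$. The parts stand for $T$ and $T^c$, and have masses $\kappa/d$ and $(1-\kappa)/d$. On each normalized part the coordinates are independent, and $U,Z$ are standard normal. On $\Omega_1$ we set $E=0$, and on $\Omega_0$ it has the law in Assumption 2.

Put $\omega=(1-\int E^2)^{1/2}$, which is real by Fatou's lemma, and put $\Lambda=\delta/d$. In the Hilbert space $L^2(\Omega)\oplus\mathbb R$, identify a function $X$ with $(X,0)$, and let
$$B=(E+U1_{\Omega_1},\ \omega),\qquad F=(E+U1_{\Omega_0},\ \omega).$$
These represent $\beta$ and $b$. The last coordinate accounts for the few large entries of $e$. We have
$$\|B\|^2=\Lambda,\qquad\langle F,B\rangle=1,\qquad\langle Z,B\rangle=\langle Z,F\rangle=0.$$
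Let $P$ project onto $B^\perp$. The problem, over $V=(X,v)$, is
$$\mathrm{opt}=\min\int|X|\quad\text{s.t.}\quad\langle F,V\rangle=1,\quad\sqrt\Lambda\,\|PV\|\le\langle Z,V\rangle.\tag{7}$$

Its solution is described by four scalars. Let $\mathrm{st}_\theta(a)=\mathrm{sign}(a)(|a|-\theta)_+$. For real $\alpha,\gamma$ and positive $\tau,\theta$, put
$$X=\begin{cases}\mathrm{st}_\theta(\gamma U+\tau Z)&\text{on }\Omega_1,\\ \mathrm{st}_\theta(\alpha E+(\alpha-\gamma)U+\tau Z)&\text{on }\Omega_0.\end{cases}\tag{8}$$
Let $q_j$ be the mass of $\{X\ne0\}\cap\Omega_j$. The equations for the scalars are
$$q_0+q_1=\Lambda,\qquad\alpha q_0=1,\qquad\int EX+\alpha\omega^2=\gamma q_0,\qquad\int X^2+\alpha^2\omega^2=\Lambda(\gamma^2+\tau^2).\tag{9}$$

**Lemma 5.** Problem (7) has a unique minimizer $V^*$, and its inequality constraint is tight at $V^*$.

1. If $\delta\ge\delta_{LS}$, then $V^*=B$. In this case set $\alpha=\gamma=1$ and $\tau=0$.
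2. If $\delta<\delta_{LS}$, then (9) has a unique solution with $\tau,\theta>0$. It satisfies $1-\kappa/\delta<\alpha<1$, and $V^*=(X,\alpha\omega)$ with $X$ as in (8).

In both cases, $\|V^*-B\|^2=\mathcal E:=\Lambda(\tau^2+(1-\gamma)^2)$.

*Proof:* *Existence.* The point $B+Z$ is strictly feasible, since $\|Z\|^2=1/d>\Lambda$. Write a feasible point as $V=\gamma B+PV$. Then $\gamma=1-\langle F,PV\rangle$. So, for a constant $C_1$ and every $t>0$,
$$\|V\|\le C_1(1+\|PV\|),\qquad\sqrt\Lambda\,\|PV\|\le t\int|X|+\|Z1_{|Z|>t}\|\,\|V\|.\tag{10}$$
Taking $t$ large shows that the feasible sublevel sets are bounded. They are closed and convex, so a minimizer exists by weak compactness.

*Optimality conditions.* By strict feasibility, a feasible $V$ is optimal if and only if
$$\sigma=\mu F+\lambda(Z-\sqrt\Lambda\,Y)\tag{11}$$
for some real $\mu$ and some $\lambda\ge0$, with $\lambda=0$ if the inequality is slack. Here $\sigma$ is a function with $|\sigma|\le1$ that equals $\mathrm{sign}(X)$ where $X\ne0$. The vector $Y$ satisfies $Y\perp B$, $\|Y\|\le1$ and $\langle Y,V\rangle=\|PV\|$.

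Suppose $\lambda=0$. Since $F$ is unbounded, $\mu=0$, so $\sigma=0$ and $X=0$. Feasibility then forces $PV=0$, that is, $V=B$. This contradicts $X=0$. Hence $\lambda>0$, and the inequality is tight at every minimizer.

*Minimizers other than $B$.* Here $PV\neq0$. Put $\tau=\|PV\|/\sqrt\Lambda$, $\theta=\tau/\lambda$ and $\alpha=\gamma+\mu\theta$. Then (11) reads
$$V+\theta\sigma=\gamma B+(\alpha-\gamma)F+\tau Z .$$
This says that $V=(X,\alpha\omega)$ with $X$ as in (8). Gaussian integration by parts gives
$$\int ZX=\tau(q_0+q_1),\qquad\int_{\Omega_1}UX=\gamma q_1,\qquad\int_{\Omega_0}UX=(\alpha-\gamma)q_0 .$$
Therefore the four relations
$$\langle Z,V\rangle=\Lambda\tau,\quad\langle B,V\rangle=\Lambda\gamma,\quad\langle F,V\rangle=1,\quad\|V\|^2=\Lambda(\gamma^2+\tau^2)$$
are together equivalent to (9). Conversely, any solution of (9) yields a feasible $V\ne B$ satisfying (11). Since $0<q_1<\kappa/d=\Lambda-1$, we have $1<q_0<\Lambda$. This gives the range of $\alpha$.

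*Uniqueness.* Suppose $V_1\ne V_2$ are minimizers. The inequality is tight at both and at their midpoint. So $PV_1$ and $PV_2$ are nonnegative multiples of one vector. As $P$ is injective on $F^\perp$, we get $V_j=B+t_jW$ with distinct $t_1,t_2\ge0$.

The midpoint is not $B$, so by (8) it vanishes on a subset of $\Omega_1$ of positive mass. There $B=U\ne0$ almost everywhere, so $W\ne0$ and $X_1=-X_2\ne0$. The midpoint then has a strictly smaller objective, which is impossible. The minimizer determines $\gamma$ and $\tau$, then $\alpha$ through $q_0$, and $\theta$ through $q_1$. So (9) has at most one solution.

*When $B$ is optimal.* For $V=B$, put $t=1/\lambda$ in (11). The condition $Y\perp B$ fixes $\mu=\langle\sigma,B\rangle=(\ell+\varphi)/\sqrt d$. The remaining condition is
$$\|Z+t\mu F-t\sigma\|^2\le\Lambda .$$
The function $\sigma$ is free only on $\Omega_0\cap\{E=0\}$, which has mass $(1-\rho)/d$. Minimize over it, and put $\bar t=t/\sqrt{1+t^2\mu^2}$. The condition becomes
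$$(1+t^2\mu^2)\big[\rho-\kappa+(1-\rho)\psi(\bar t)\big]+t^2\big(\rho+d\mu^2-2\sqrt d\,\mu\varphi\big)\le d .$$
Dividing by $1+t^2\mu^2=(1-\mu^2\bar t^2)^{-1}$ turns this into
$$\rho+\rho^*\bar t^2+(1-\rho)\psi(\bar t)\le\delta,\qquad0<\bar t<1/\mu .$$
The restriction on $\bar t$ can be dropped. The inequality fails at $\bar t=0$. It also fails for $\bar t\ge1/\mu$, because $\rho^*\ge(\ell+\varphi)^2=d\mu^2$. Thus $B$ is optimal exactly when $\delta\ge\Psi(\rho,\rho^*)$, that is, when $\delta\ge\delta_{LS}$.

Finally, $V^*-B=(\gamma-1)B+PV^*$ gives the formula for $\mathcal E$. ∎

Note that this argument arrives at the threshold (4) without using (3).

Call $z$ an *$\eta$-solution* if $\|Az-r\|\le\eta\sqrt m$ and $\|z\|_1\le\|\hat\beta\|_1+\eta\sqrt m$. Put
$$\mathcal D(z)=\big|\,\|z-\beta\|-\sqrt{\mathcal E}\,\big|+\|z-\alpha e\|_{(S_a)} .$$

**Lemma 6.** Let Assumptions 1 and 2 hold. For each $\epsilon>0$ there is $\eta>0$ such that, w.o.p., every $\eta$-solution has $\mathcal D(z)<\epsilon$. In the slow change regime, one $\eta$ serves for all admissible $e$.

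*Proof:* By Lemma 4, we may replace $\tilde A$ by $\Gamma P_\beta$. We will apply Fact 2 conditionally on $(c,\|r\|,h)$, with $g\in\mathbb R^{n-1}$ and $\xi\in\mathbb R^m$.

*Step 1: the data converge.* Truncating $\sqrt{n-k}\,e$ at a slowly growing level gives a nonempty $L\subseteq\Delta$ with $|L|=o(m)$, outside which the convergence in Assumption 2 holds with second moments. In the slow change regime take $L=\Delta$. Then $\|e_L\|\to\omega$. Put $\bar e=e_L/\|e_L\|$.

Assign each $i\notin L$ a point of $\Omega_1$ if $i\in T$, and a point of $\Omega_0$ otherwise, with coordinates
$$E_i=\sqrt{n-k}\,e_i,\qquad U_i=\sqrt{n-k}\,(h/\|r\|-c)_i,\qquad Z_i=\xi_i .$$
Give each point mass $1/(n-k)$. Let $J_m$ be the quadratic Wasserstein distance between this measure and that of $\Omega$, both normalized, plus
$$\|h_L\|/\|r\|+\|\xi_L\|/\sqrt m+\big|\|g\|^2/(n-k)-\Lambda\big| .$$

Then $J_m\Rightarrow0$. Indeed, by Lemmas 2(i) and 4, $(U_i)$ differs from an i.i.d. standard normal vector by a vector whose norm, divided by $\sqrt m$, is $\Rightarrow0$. For i.i.d. normal coordinates, the Wasserstein distance tends to zero in probability and is an $O(m^{-1/2})$-Lipschitz function of them. So Gaussian concentration applies. The other terms are controlled by chi-square tails.

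*Step 2: the optimal value.* Fix $\eta>0$. For small $t>0$, the point $(X,v)=(1-t)V^*+t(B+Z)$ is strictly feasible and has objective below $\mathrm{opt}+\eta$. On each part of $\Omega$, $X$ is Lipschitz in $(E,U,Z)$. Define
$$z_i=X(E_i,U_i,Z_i)/\sqrt{n-k}\quad(i\notin L),\qquad z_L=v\bar e .$$
Note that $\|z_L\|_1=o(\sqrt m)$. By Step 1, $b'z\Rightarrow1$. After dividing $z$ by $b'z$, w.o.p. we have $\|g\|\|P_\beta z\|<\xi'P_\beta z$, and $z$ lies in
$$K_1=\{z:b'z=1,\ \|z\|_1\le(\mathrm{opt}+\eta)\sqrt{n-k}\}.$$
The convex part of Fact 2, applied to $P_\beta K_1$, together with (6), gives
$$\|\hat\beta\|_1\le(\mathrm{opt}+\eta)\sqrt{n-k}\quad\text{w.o.p.}\tag{12}$$

*Step 3: a deterministic claim.* Let
$$K_2=\{z:|b'z-1|\le\eta,\ \|z\|_1\le(\mathrm{opt}+\eta)\sqrt{n-k},\ \mathcal D(z)\ge\epsilon\}.$$
We claim that for some $\eta>0$ and all large $m$, the bound $J_m\le\eta$ implies
$$\|g\|\|P_\beta z\|-\xi'P_\beta z>\eta\sqrt{n-k}\qquad\text{for all }z\in K_2.\tag{13}$$

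Suppose not. Then, along a sequence with $m\to\infty$, $\eta\to0$ and $J_m\to0$, there are points $z\in K_2$ violating (13). In the slow change regime we let $e$ be arbitrary along this sequence, which makes $\eta$ uniform in $e$.

Along the sequence, $b'\beta=1$, the norms $\|b\|$ and $\|\beta\|$ are bounded, and $\xi'\beta=o(\sqrt m)$. The truncation in (10), applied to $\xi$, therefore shows that $\|z\|$ is bounded.

Put $X_i=\sqrt{n-k}\,z_i$ for $i\notin L$. Pass to a subsequence on which $\bar e'z\to v$, $\|z\|^2\to Q$, and the joint empirical measure of the data and the $X_i$ converges weakly. In the limit measure, let $X$ be the conditional mean of the last coordinate given the data. Set $V=(X,v)$.

The squared data are uniformly integrable and the $X_i$ have bounded second moment. So their products are uniformly integrable, and
$$\beta'z\to\langle B,V\rangle,\qquad b'z\to\langle F,V\rangle=1,\qquad\xi'P_\beta z/\sqrt{n-k}\to\langle Z,V\rangle .$$
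Fatou's lemma and Jensen's inequality give $\int|X|\le\mathrm{opt}$ and $\|V\|^2\le Q$. The violation of (13) gives
$$\sqrt\Lambda\,\big(\|PV\|^2+Q-\|V\|^2\big)^{1/2}\le\langle Z,V\rangle .$$
Thus $V$ is feasible and optimal in (7), so $V=V^*$. Tightness at $V^*$ forces $Q=\|V^*\|^2$.

It follows that $\|z-\beta\|^2\to\mathcal E$. Further,
$$\|z\|^2=(\bar e'z)^2+\|z_L-(\bar e'z)\bar e\|^2+\frac1{n-k}\sum_{i\notin L}X_i^2 .$$
Since $Q=v^2+\int X^2$, the middle term tends to zero, and the last term tends to the second moment of the weak limit. As $v=\alpha\omega$, the first of these facts gives $\|z_L-\alpha e_L\|\to0$. The second shows that the $X_i^2$ are uniformly integrable, as the $E_i^2$ are. So any $S_a$ entries of $z-\alpha e$ outside $L$ have vanishing norm. Hence $\mathcal D(z)\to0$, a contradiction.

*Step 4.* By Steps 1 and 3, and Fact 2 applied to $P_\beta K_2$, w.o.p. $\|\Gamma P_\beta z\|>\eta\sqrt{n-k}$ on $K_2$. Take $\eta_1$ much smaller than $\eta$. By (6), and (12) with $\eta/2$, w.o.p. every $\eta_1$-solution satisfies the first two conditions defining $K_2$ and has $\|\Gamma P_\beta z\|\le\eta\sqrt{n-k}$. It must therefore have $\mathcal D(z)<\epsilon$. ∎

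Lemmas 5 and 6 give the main result of this section.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\alpha,\gamma,\tau$ be as in Lemma 5. For any choice of the minimizer $\hat\beta$,
$$\frac{\|x-\hat x_{CSLSE}\|^2}{\|x_\Delta\|^2}\Rightarrow\mathcal E=\frac{\delta}{\delta-\kappa}\big(\tau^2+(1-\gamma)^2\big),\qquad\frac{\|\hat\beta-\alpha x_\Delta\|_{(S_a)}}{\|x_\Delta\|}\Rightarrow0 .$$
We have $\mathcal E>0$ if and only if $\delta<\delta_{LS}$, and always $\alpha>1-\kappa/\delta$. In the slow change regime, $\gamma=\alpha^2$ and both limits hold uniformly over $x\in\mathcal X$.

*Proof:* We have $x-\hat x_{CSLSE}=\beta-\hat\beta$, and $\hat\beta$ is an $\eta$-solution for every $\eta$. So Lemmas 5 and 6 give the first claims. When $E=0$ and $\omega=1$, the two middle equations of (9) give $\gamma=\alpha^2$.

For uniformity, fix $\epsilon$ and take $\eta$ from Lemma 6. Let $e$ be within $\epsilon_1$ of a point $e_0$ of the $\epsilon_1$-net, and mark the quantities belonging to $e_0$ with a subscript $0$. By (2),
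$$\|r-r_0\|\le3\epsilon_1\sqrt m,\qquad\|\beta-\beta_0\|\le(1+3C)\epsilon_1,$$
$$\|\hat\beta\|_1\le\|\hat\beta_0+A^\dagger(r-r_0)\|_1\le\|\hat\beta_0\|_1+3C\epsilon_1\sqrt m .$$
For small $\epsilon_1$, $\hat\beta$ is thus an $\eta$-solution for $e_0$, and $|\mathcal D-\mathcal D_0|\le\epsilon$. Lemma 6 holds w.o.p. at all net points, so $\mathcal D(\hat\beta)<2\epsilon$ for every $e$. ∎

In the slow change regime the error has two parts. The missing coefficients are shrunk by a common factor $\alpha$, and the rest of the error is spread over order $m$ entries. Neither part obstructs detection.

**Corollary 1.** Consider the slow change regime with any $\delta>\kappa$, and fix $\epsilon>0$. W.o.p., for all $x\in\mathcal X$, Algorithm 1 satisfies
$$\|x_{\Delta\setminus\hat\Delta}\|\le\epsilon\|x_\Delta\|\qquad\text{and}\qquad\|x-\hat x\|\le\epsilon\|x_\Delta\| .$$
In particular, $\hat x=x$ whenever exactly one element is missing.

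*Proof:* By Theorem 4, w.o.p. $\|\hat\beta-\alpha e\|_{(S_a)}\le\epsilon_1$ for all admissible $e$. By the definition of $\hat\Delta$,
$$\alpha\|e_{\Delta\setminus\hat\Delta}\|\le\|\hat\beta_{\Delta\setminus\hat\Delta}\|+\epsilon_1\le\|\hat\beta_{\hat\Delta\setminus\Delta}\|+\epsilon_1\le2\epsilon_1 .$$
By (2), $\|x-\hat x\|\le(1+3C)\|e_{\Delta\setminus\hat\Delta}\|$. Take $\epsilon_1$ small. If $u=1$, then $\|e_{\Delta\setminus\hat\Delta}\|<1$ forces $\Delta\subseteq\hat\Delta$. ∎

The condition $\delta>\kappa$ is sharp, since no method can determine an arbitrary $x_T$ from fewer than $k$ linear measurements.

**Remark 1 (small noise).** Suppose $y=Ax+w$, and step 2 is the Dantzig selector with constraint $\|A'(y-A\hat x_{tmp}-Az)\|_\infty\le\lambda$. Let $r$ and $\hat\beta$ keep their noise-free meaning. By (2), its output $z$ satisfies
$$\|Az-r\|\le C\lambda+\|w\|,\qquad\|z\|_1\le\|\hat\beta\|_1+C\|w\|.$$
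The noise adds at most $C\|w\|/\sqrt m$ to the error of each LS step. So, by Lemma 6, the limits in Theorem 4 and the two bounds in Corollary 1 persist when $\lambda+\|w\|=o(\sqrt m\,\|x_\Delta\|)$.

## 5. Numerical Results

The following are rounded evaluations of the formulas above, and not simulations. Take the slow change regime with $\kappa=0.1$.

| Task | Threshold for $n/m$ |
|---|---|
| LS-CS detects the additions, for all $x\in\mathcal X$ (Corollary 1) | $0.1$ |
| Simple CS is exact for a fixed $x$ with support $N$ | $0.329$ |
| CS-LSE is exact, for a fixed $x$ or for all $x\in\mathcal X$ | $0.381$ |
| Simple CS is exact for all $x\in\mathcal X$ | at least $0.44$ |

At $\delta=0.35$, simple CS recovers a fixed signal exactly. CS-LSE has $\alpha\approx0.95$ and an error of about $0.21\|x_\Delta\|$, even if it is given all but one element of the support.

At $\delta=2/11$, the system (9) has the solution $\alpha=1/2$, with $\mathcal E\approx1.5$. The CS-LSE error is then larger than the missing part itself, and yet Algorithm 1 recovers a single addition exactly.

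## 6. Discussion and Open Questions

Subtracting the LS estimate has two effects. It removes $x_T$ from the problem, which is why CS-LSE beats simple CS in the uniform sense and why its error scales with $\|x_\Delta\|$. It also puts the least favourable sign pattern on $T$, which is why it is worse for each fixed signal. The addition step and the final LS step repair this loss. With them, LS-CS works down to $\delta=\kappa$ in the slow change regime, the same limit as for modified-CS [4, 8].

The results also describe the CS step of Kalman filtered CS [1] in the noise-free limit, since its temporary Kalman gain then tends to $A_T^\dagger$. They do not cover noise at a fixed signal-to-noise ratio, non-Gaussian matrices, or a set $T$ that depends on $A$ through earlier detection errors. These cases remain open.
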